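# Verifying quantum learning and testing with a few trusted copies

Claude

*Autonomous unpublished manuscript*

## Abstract

A client holds a few copies of an unknown quantum state, and an untrusted server holds many. Can the server's data do the work? For states of rank at most $r$, we show that it can in every tolerant testing problem, every Lipschitz estimation problem, and every agnostic learning problem with an estimable Lipschitz loss.

1. If $N$ copies solve the problem at accuracy $\varepsilon$, then it has a one-message proof in which the verifier uses $O(r/\varepsilon^2)$ trusted copies and the prover uses $\mathrm{poly}(N,r,1/\varepsilon)$ copies. The verifier's cost is optimal, and the dimension enters only through $N$. The underlying algorithm may use arbitrary collective measurements.
2. The main tool is a dimension-free theorem on composite quantum hypothesis testing. Repeating an $N$-copy test on $k$ copies gives error $e^{-\Omega(k/N)}$. We prove that if the test tolerates perturbations of size $\varepsilon$, then error $e^{-\Omega(\varepsilon^2k)}$ is attainable as soon as $k\ge\mathrm{poly}(N)$.

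## 1 Introduction

Learning from quantum data takes two resources: copies of the unknown state, and the ability to process them coherently. Caro, Eisert, Hinsche, Ioannou, Nietner and Sweke [CEH+24] asked when a client can obtain these from an untrusted server. For processing they gave a general answer: with quantum communication, any algorithm can be delegated. In that protocol, however, the client supplies every copy.

They identified this as a drawback and overcame it for tomography, agnostic low-rank tomography and $8$-agnostic stabilizer learning. Verified tomography is itself a general-purpose tool, but it requires the server to learn and transmit an exponentially large object. This leaves the following question:

> *If a problem can be solved from polynomially many copies, can a prover with polynomially many copies convince a verifier who has almost none?*

We answer it affirmatively for pure and low-rank states, provided the problem is stable under small perturbations. The trusted data needed is what it takes to certify one known state, however demanding the task is.

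### 1.1 Framework

Let $\mathcal S_r$ be the set of states on $\mathbb C^d$ of rank at most $r$. We use the Bures distance $D_B(\rho,\sigma)=(2-2\|\sqrt\rho\sqrt\sigma\|_1)^{1/2}$. It is the least Euclidean distance between purifications, and it is at least the trace distance.

**Definition 1 (Interactive proofs, after [CEH+24]).** A verifier $V$ and a prover $P$ each receive copies of an unknown $\rho\in\mathcal S_r$ and may exchange quantum messages. We call $V$'s copies *trusted*. The pair is a proof system with error $\delta$ if the following hold for every $\rho$.

- **Completeness:** With $P$, the verifier outputs a valid solution with probability at least $1-\delta$.
- **Soundness:** With any prover, even one who knows $\rho$, the verifier outputs an invalid solution with probability at most $\delta$. The verifier may abort.

**Definition 2 (Tolerant testing).** A pair $Y,Z\subseteq\mathcal S_r$ is *$\varepsilon$-tolerantly testable with $N$ copies* if some $N$-copy test, with probability at least $2/3$, accepts each state of $\mathcal S_r$ within Bures distance $\varepsilon$ of a state in $Y$, and rejects each state of $\mathcal S_r$ within Bures distance $\varepsilon$ of a state in $Z$.

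Tolerance in trace distance implies this condition. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/3$.

### 1.2 Motivating examples

**Example 1 (Agnostic stabilizer learning).** For a pure state, the protocol of [CEH+24] uses $O(\varepsilon^{-2})$ trusted copies and guarantees infidelity $8\,\mathrm{opt}+\varepsilon$. It relies on inequalities special to stabilizer states. One would like $\mathrm{opt}+\varepsilon$, and for arbitrary model classes.

**Example 2 (Entanglement spectra).** The $j$ largest eigenvalues of a marginal of a pure bipartite state can be estimated by a collective measurement on $O(j^2/\varepsilon^2)$ copies [OW16]. Generic delegation requires all of these copies to be trusted.

**Example 3 (Why the given algorithm cannot simply be run).** A natural verifier checks that the prover's $L$ systems lie in the symmetric subspace, compares a few with trusted copies, and runs the algorithm on a subsample.

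Take the space $\mathbb C|0\rangle\oplus(\mathbb C^n\otimes\mathbb C^n)$ with true state $|0\rangle$ and $n=\nu L$. The prover sends the symmetrization of
$$|0\rangle^{\otimes(L-n)}\otimes\sum_{\pi,\pi'\in S_n}\operatorname{sgn}(\pi\pi')\bigotimes_{i=1}^n|\pi(i),\pi'(i)\rangle .$$
Each site equals $|0\rangle$ with probability $1-\nu$, so far fewer than $1/\nu$ comparisons notice nothing. Yet any two sites outside $|0\rangle$ fail a swap test on their first factors with certainty. Independent copies fail it with probability at most $1/2$. An algorithm can therefore be correct on all i.i.d. inputs and wrong on a subsample of this one, however large $L$ is.

### 1.3 Overview of main results

**Theorem 1 (Verifying testing).** *Let $Y,Z\subseteq\mathcal S_r$ be $\varepsilon$-tolerantly testable with $N$ copies. Then distinguishing $\rho\in Y$ from $\rho\in Z$ has a proof system with error $\delta$, consisting of one message from $P$ to $V$, in which:*

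- *$V$ uses $O(r\varepsilon^{-2}\log(1/\delta))$ trusted copies;*
- *$P$ uses $\mathrm{poly}(N,r,1/\varepsilon)\log(1/\delta)$ copies and sends at most that many systems of dimension $dr$, plus one bit.*

*The implied constants and the polynomial are universal.*

**Theorem 2 (Verifying learning and estimation).** *Let $\ell(h,\rho)$ be a loss on $\mathcal M\times\mathcal S_r$ that is $1$-Lipschitz in $\rho$ for $D_B$, and let $\mathrm{opt}(\rho)=\inf_{h\in\mathcal M}\ell(h,\rho)$. Suppose that for every $\rho\in\mathcal S_r$, each of the following can be done from $N$ copies with probability at least $0.9$:*

- *(a) find $h\in\mathcal M$ with $\ell(h,\rho)\le\mathrm{opt}(\rho)+\varepsilon$;*
- *(b) given $h$, estimate $\ell(h,\rho)$ to within $\varepsilon$.*

*Then finding $h$ with $\ell(h,\rho)\le\mathrm{opt}(\rho)+12\varepsilon$ has a one-message proof system with error $\delta$. The verifier uses $O(r\varepsilon^{-2}\log(1/\delta))$ copies and the prover uses $\mathrm{poly}(N,r,1/\varepsilon,\log(1/\delta))$.*

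Estimating a $1$-Lipschitz map $f$ into a metric space is the case $\ell(h,\rho)=\operatorname{dist}(h,f(\rho))$, where (b) follows from (a). Table 1 lists some consequences.

| Task on a pure $n$-qubit state | Underlying algorithm | Prover's copies |
|---|---|---|
| Stabilizer learning to $\mathrm{opt}+\varepsilon$ | [HKP20] | $\mathrm{poly}(n,1/\varepsilon)$ |
| Agnostic tomography over $M$ pure states | [HKP20] | $\mathrm{poly}(\log M,1/\varepsilon)$ |
| Shadow tomography of $M$ observables | [Aar18] | $\mathrm{poly}(n,\log M,1/\varepsilon)$ |
| Top $j$ eigenvalues of a marginal | [OW16] | $\mathrm{poly}(j,1/\varepsilon)$ |
| Agnostic PAC learning from quantum examples, VC dimension $v$ | Empirical risk minimization | $\mathrm{poly}(v,1/\varepsilon)$ |

**Table 1.** In every row, $O(\varepsilon^{-2})$ trusted copies suffice for constant $\delta$. With classical examples, the last task needs $\Omega(\sqrt v/\varepsilon^2)$ trusted samples [MS23].

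The bound $O(r/\varepsilon^2)$ is optimal for small $\varepsilon$. By the simulation argument of [CEH+24, Theorem 1], no prover lowers the copy complexity of a many-vs-one task below its value for collective measurements. Distinguishing the maximally mixed state of rank $r\ge2$ from states at trace distance $3\varepsilon$ takes $\Omega(r/\varepsilon^2)$ copies [OW15]. For $r=1$, take two pure states at distance $3\varepsilon$.

Both theorems rest on the following result. It allows $r=d$, so it applies to arbitrary mixed states.

**Theorem 3 (Dimension-free error exponent).** *There are universal constants $C>0$ and $0<c<1$ with the following property. If $Y,Z\subseteq\mathcal S_r$ are $\varepsilon$-tolerantly testable with $N$ copies, then for every $k\ge(2N)^C$ some $k$-copy test distinguishes $Y$ from $Z$ with both worst-case errors at most*
$$2e^{-c\varepsilon^2k}.$$
*The same holds for the sets $\widetilde Y,\widetilde Z$ of all their purifications in $\mathbb C^d\otimes\mathbb C^r$.*

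The idea is to reuse the test. Applied to a state it should reject, the test leaves a small accepted component. We expand a product of such components as a superposition of i.i.d. states near the original, giving up only one percent of the tested copies. By tolerance, the test rejects those states too, so it can be applied again.

Our bounds concern copies and communication. We make no claim about running time, and our value of $C$ is large. Appendix A shows how further interaction removes the verifier's need for a multi-copy quantum memory.

### 1.4 Related work

PAC verification was introduced in [GRSY21] and developed in [MS23]. The closest work is [CEH+24]. For a general task on rank-$r$ states, its results give either $N$ trusted copies, or $O(r/\varepsilon^2)$ trusted copies with a prover that uses order $rd/\varepsilon^2$ copies.

Blanc and Valiant [BV25] showed that classical algorithms tolerating a perturbed distribution also tolerate adaptively corrupted samples after subsampling, with overhead polylogarithmic in the domain size. Their theorem is a classical counterpart of the robustness we need. Example 3 shows that subsampling fails for quantum data.

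Non-i.i.d. quantum inputs are usually handled by de Finetti theorems, as in [FKMO24]. These cost a polynomial in $d$ for general measurements [CKMR07], and antisymmetric states like those of Example 3 are the standard obstruction. For single-copy measurements the cost is logarithmic in $d$ [BH13, LS15]. Dimension-free versions in Hilbert–Schmidt norm appear in [JWX26, Miy26]. Their errors are polynomially small, whereas we must control exponentially small amplitudes. Quantum Sanov theorems [BDK+05] give error exponents for fixed $d$ as $k\to\infty$.

We borrow several techniques. Lemma 2 uses the quantity behind the product test [HM13], with conditioning in the spirit of [BH13, BKS17]. Lemma 3 is dual to a bound on Hankel forms on Fock space, which were studied in fixed dimension in [JPR87]. Lemma 5 uses the almost-i.i.d. subspaces of [Ren07].

### 1.5 Directions for future work

**Running time.** For which algorithms can the verifier be made time-efficient? Our test comes from a minimax argument.

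**Tolerance.** Does Theorem 1 hold for testers that need only accept $Y$ itself, perhaps with overhead polylogarithmic in $d$?

**Overhead.** What is the least admissible $C$ in Theorem 3?

### 1.6 Structure of this work

Section 2 collects notation and known facts. Section 3 proves Theorem 3, and Section 4 proves Theorems 1 and 2. Appendix A treats memory-constrained verifiers.

## 2 Setting and preliminaries

### 2.1 Notation and known results

Let $H=\mathbb C^d\otimes\mathbb C^r$, and write $\phi_A$ for the marginal of a unit vector $\phi\in H$ on $\mathbb C^d$. Inner products are linear in the second argument. A *test* is an operator $0\le\Pi\le1$ representing acceptance.

We write $\mathrm{Sym}^n$ for the symmetric subspace of $H^{\otimes n}$ and $\Pi_{\rm sym}$ for its projector. For $f\in\mathrm{Sym}^n$ and $p\in H^{\otimes a}$, set $p\lrcorner f=(\langle p|\otimes1)f\in\mathrm{Sym}^{n-a}$. The $i$-site marginal of a unit vector $f$ is $\gamma_i(f)$.

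**Fact 1 (Random purification [TWZ25]; see [PSTW25, Theorem 1.1]).** For each $k$, there is a channel that maps $\rho^{\otimes k}$, for every $\rho\in\mathcal S_r$, to $\mathbf E\,|\psi\rangle\langle\psi|^{\otimes k}$, where $\psi\in H$ is a uniformly random purification of $\rho$.

**Fact 2 (Certification [BOW19, Corollary 1.2]).** For a known state $\sigma$ on $\mathbb C^D$, $O(D/s^2)$ copies of $\rho$ distinguish $\rho=\sigma$ from $D_B(\rho,\sigma)>s$ with probability at least $0.999$.

**Fact 3 (De Finetti [CKMR07]).** The $j$-site marginal of a state on $\mathrm{Sym}^L(\mathbb C^D)$ is within $4Dj/L$ in trace norm of a mixture of states $|\phi\rangle\langle\phi|^{\otimes j}$.

### 2.2 Coherent states

It is convenient to use a Poisson number of copies. For any vector $x\in H$, the coherent state at *level* $t>0$ is
$$|x\rangle_t=e^{-t|x|^2/2}\bigoplus_{j\ge0}\sqrt{t^j/j!}\;x^{\otimes j},\qquad\text{so that}\qquad\langle x|y\rangle_t=e^{t(\langle x,y\rangle-|x|^2/2-|y|^2/2)}.$$
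In particular, $\langle x|y\rangle_{s+t}=\langle x|y\rangle_s\langle x|y\rangle_t$.

We identify $g_j\in\mathrm{Sym}^j$ with the function $g_j(z)=\langle z^{\otimes j}|g_j\rangle$. For $g=\sum_jg_j$, put
$$\|g\|_t^2=\sum_j j!\,t^{-j}\|g_j\|^2 .$$
Cauchy–Schwarz gives $|g(z)|\le\|g\|_te^{t|z|^2/2}$.

For each fixed $y$, vectors $\xi\in\bigoplus_j\mathrm{Sym}^j$ correspond bijectively to functions $g$ of finite norm through
$${}_t\langle x|\xi\rangle=\langle x|y\rangle_t\;g(x-y)\quad\text{for all }x,\qquad\|g\|_t=\|\xi\|.\tag{1}$$
For $y=0$, take $g_j=\sqrt{t^j/j!}\,\xi_j$. The general case follows by applying the displacement unitary, which sends each $|x\rangle_t$ to $|x-y\rangle_t$ up to a phase.

### 2.3 Tests and factorizations

For $A,B\subseteq H$, define
$$\Gamma_t(A,B)=\inf\Big\{\sup_{x\in A}\|\xi_x\|\,\sup_{y\in B}\|\zeta_y\|\ :\ \langle x|y\rangle_t=\langle\xi_x|\zeta_y\rangle\text{ on }A\times B\Big\},$$
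where the vectors may lie in any Hilbert space. This is the factorization norm, or $\gamma_2$ norm, of the kernel $\langle x|y\rangle_t$. That norm is subadditive, and it is submultiplicative under pointwise products. Hence $\Gamma_t\le1$ and $\Gamma_{s+t}\le\Gamma_s\Gamma_t$.

**Lemma 1.** *There is a test distinguishing $\{|x\rangle_t:x\in A\}$ from $\{|y\rangle_t:y\in B\}$ with both errors at most $\Gamma_t(A,B)$. Conversely, if some test has both errors at most $\tau$, then $\Gamma_t(A,B)\le2\sqrt\tau$.*

**Proof.** Take finitely supported distributions $\mu$ on $A$ and $\nu$ on $B$. The fidelity between the two mixtures of coherent states is the trace norm of the matrix $[\sqrt{\mu_x\nu_y}\,\langle x|y\rangle_t]$. By Cauchy–Schwarz, this is at most $\Gamma_t(A,B)$. By the Helstrom and Fuchs–van de Graaf bounds, some test has error sum at most this fidelity. Tests form a convex, weak-$*$ compact set, so the minimax theorem gives one test that works for all $\mu,\nu$.

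For the converse, write $\langle x|y\rangle_t=\langle x|\Pi|y\rangle_t+\langle x|(1-\Pi)|y\rangle_t$. Both $\Pi|y\rangle_t$ and $(1-\Pi)|x\rangle_t$ have norm at most $\sqrt\tau$. $\square$

## 3 Error exponents without dimension dependence

### 3.1 Weakly entangled symmetric states

We first show that a symmetric state with a large Schmidt coefficient has a component in which a constant fraction of the sites share one state. The size of that component does not depend on the dimension. Fix $\alpha=1/480$.

**Lemma 2 (Condensation).** *Let $n=a+b\ge200$ and $l=\lceil n/10\rceil$. Suppose unit vectors $f\in\mathrm{Sym}^n$, $p\in\mathrm{Sym}^a$ and $q\in\mathrm{Sym}^b$ satisfy*
$$\binom na|\langle p\otimes q|f\rangle|^2\ge2^ne^{-\alpha n}.$$
*Then $\|u^{\otimes l}\lrcorner f\|^2\ge2^{-n}$ for some unit vector $u\in H$.*

**Proof.** Put $\lambda=e^{-\alpha n}$. Since $\binom na\le2^ne^{-2(a-n/2)^2/n}$, both $a$ and $b$ lie in $[0.4n,0.6n]$. The Schmidt vectors of $f$ are symmetric, so we may take $(p,q)$ to be a top Schmidt pair. Then
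$$p\lrcorner f=sq,\qquad\gamma_a(f)\ge s^2|p\rangle\langle p|,\qquad s\ge\sqrt\lambda .$$

*Step 1: the marginals of $q$ have large purity.* Grouping permutations by the number of sites they exchange between the two blocks gives
$$2^n\lambda\le\binom na\|\Pi_{\rm sym}(p\otimes q)\|^2=\sum_i\binom ai\binom bi\operatorname{tr}[\gamma_i(p)\gamma_i(q)].$$
Let $P_i=\operatorname{tr}\gamma_i(q)^2$. Bound $\binom ai$ by $2^a$ and the trace by $\sqrt{P_i}$. Jensen's inequality then gives
$$\sum_i\binom biP_i\ge2^b\lambda^2.\tag{2}$$

*Step 2: Gaussian contractions make the one-site marginal nearly pure.* Let $\xi_1,\dots,\xi_b\in H$ be independent standard complex Gaussian vectors. Set
$$q_m=(\xi_1\otimes\dots\otimes\xi_m)\lrcorner q,\qquad f_m=(\xi_1\otimes\dots\otimes\xi_m)\lrcorner f,\qquad W_m=\mathbf E\|q_m\|^4.$$
For $m<b$ and $q_m\ne0$, let $\pi_m$ be the purity of $\gamma_1(q_m/\|q_m\|)$. Let $\mathbf E_m$ denote expectation with density $\|q_m\|^4/W_m$. From $\mathbf E|\xi\rangle\langle\xi|^{\otimes2}=1+\mathrm{SWAP}$ we get
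$$W_m=\sum_i\binom miP_i,\qquad\mathbf E\|f_m\|^4\le2^m,\qquad\frac{W_{m+1}}{2W_m}=1-\tfrac12\mathbf E_m[1-\pi_m].$$
By (2), these ratios, each at most $1$, have product at least $\lambda^2$. Hence $W_m\ge2^m\lambda^2$ for every $m$, and $\sum_{m<b}\mathbf E_m[1-\pi_m]\le4\alpha n$.

There are at least $n/5$ indices $0\le m\le b/2$, so one of them satisfies
$$\mathbf E_m[1-\pi_m]\le20\alpha=\tfrac1{24},\qquad\mathbf E_m\big[\|f_m\|^4/\|q_m\|^4\big]\le\lambda^{-2}.$$
By Markov's inequality, some outcome has $q_m\ne0$, $\pi_m\ge7/8$ and $\|f_m\|^4\le3\lambda^{-2}\|q_m\|^4$. Fix it, and put $q'=q_m/\|q_m\|$ and $f'=f_m/\|q_m\|$. Then $f'$ is symmetric, $q'$ has at least $n/5$ sites, and
$$p\lrcorner f'=sq',\qquad\|f'\|\le3^{1/4}\lambda^{-1/2}.$$
Let $u$ be a top eigenvector of $\gamma_1(q')$. Its eigenvalue is at least $\pi_m\ge7/8$.

*Step 3: symmetry transfers $u$ from $q'$ to $p$.* Let $Q$ project onto the event that at least three quarters of the sites of $q'$ are in state $u$. Markov's inequality gives $\|Qq'\|^2\ge1/2$. Let $R$ project onto the event that at least one quarter of the $a$ sites of $p$ are in state $u$.

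Measuring $\{u,u^\perp\}$ on every site of $f'/\|f'\|$ gives an exchangeable string. On the event $(1-R)\otimes Q$, the frequency of $u$ in one of the two blocks differs from the overall frequency by at least $1/4$. Which block this is can be chosen from the overall frequency alone. Hoeffding's bound for sampling without replacement therefore gives this event probability at most $e^{-n/40}$. Thus
$$\sqrt{\lambda/2}\le\|(\langle p|\otimes Q)f'\|\le\big(\|Rp\|+e^{-n/80}\big)\|f'\|,$$
and so $\|Rp\|\ge\lambda/2-e^{-n/80}\ge\lambda/4$.

Finally, $l\le\lceil a/4\rceil$ implies $R\le\sum_{|S|=l}|u\rangle\langle u|^{\otimes S}$, a sum with at most $2^a$ terms. Therefore
$$\|u^{\otimes l}\lrcorner f\|^2\ge s^2\|u^{\otimes l}\lrcorner p\|^2\ge2^{-0.6n}\lambda^3/16\ge2^{-n}.\qquad\square$$

### 3.2 Re-expanding products

For a function $F$ on $H$, define
$$[F]_{\kappa,\theta}=\inf\Big\{\sum_se^{|u_s|^2/(2\kappa)}\|w_s\|_\theta\ :\ F(z)=\sum_se^{\langle z,u_s\rangle}w_s(z)\text{ for all }z\Big\},$$
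where the sums are countable. Representations of finite cost converge absolutely. The quantity $[F]_{\kappa,\theta}$ is countably subadditive in $F$ and non-increasing in $\kappa$ and $\theta$.

The exponentials will shift the center of a coherent state, and $\theta$ will count the copies we give up. For a product of $T$ factors at level $t$, one expects $\theta=Tt$. The next lemma reduces this by a factor of $100$.

**Lemma 3 (Re-expansion).** *There are universal constants $T\in\mathbb N$, $\Lambda\in T\mathbb N$ and $C_0\ge2$ such that, for all $t>0$ and all $g^{(1)},\dots,g^{(T)}$,*
$$\big[g^{(1)}\cdots g^{(T)}\big]_{\Lambda t,\;Tt/100}\le C_0^{T-1}\prod_i\|g^{(i)}\|_t .$$

**Proof.** Put $\beta=e^{-\alpha/2}$ and $\kappa=2^{40}e$. We first prove the two-factor bound
$$[gh]_{\kappa t,\,2\beta t}\le C_0\|g\|_t\|h\|_t.\tag{3}$$
By rescaling $z$ and normalizing, assume $t=1$ and $\|g\|_1=\|h\|_1=1$. Fix degrees $a,b$ and let $n=a+b$. Up to a scalar of modulus at most $1$, the function $g_ah_b$ equals $v/\sqrt{n!}$, where
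$$v=\sqrt{\tbinom na}\;\Pi_{\rm sym}(p\otimes q)$$
for unit vectors $p\in\mathrm{Sym}^a$ and $q\in\mathrm{Sym}^b$.

Suppose $n\ge200$ and let $l=\lceil n/10\rceil$. Lemma 2 and the bound $\|v\|\le2^{n/2}$ give, for every $f\in\mathrm{Sym}^n$,
$$|\langle v|f\rangle|\le\max\Big\{(2e^{-\alpha})^{n/2}\|f\|,\ 2^n\max_{|u|=1}\|u^{\otimes l}\lrcorner f\|\Big\}.$$
The right side is the support function of a compact set: the union of a ball and the vectors $2^n\Pi_{\rm sym}(u^{\otimes l}\otimes w)$ with $|u|=1$ and $\|w\|\le1$. So $v$ lies in the convex hull of that set. This gives a finite expansion, with unit vectors $u_i$,
$$v(z)=w_0(z)+\sum_{i\ge1}\langle z,u_i\rangle^lw_i(z),\qquad\|w_0\|\le2(2e^{-\alpha})^{n/2},\qquad\sum_{i\ge1}\|w_i\|\le2^n.$$
For $n<200$, the same bounds hold with $w_0=v$ and no other terms.

The first term costs $\|w_0/\sqrt{n!}\|_{2\beta}\le2e^{-\alpha n/4}$. For the others, take $\varrho=\sqrt{\kappa l}$ and a primitive $J$-th root of unity $\omega$, with $J>l$. Then
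$$\frac{l!}{J\varrho^l}\sum_{j=0}^{J-1}\omega^{-jl}e^{\langle z,\varrho\omega^ju\rangle}=\langle z,u\rangle^l+\sum_{j\ge1}\frac{l!\,\varrho^{jJ}}{(l+jJ)!}\langle z,u\rangle^{l+jJ}.$$
After multiplication by a fixed $w\in\mathrm{Sym}^{n-l}$, the last series tends to zero in $\|\cdot\|_{2\beta}$ as $J\to\infty$. Using $2\beta\ge1$ and $l!\le l^l$, we obtain
$$\big[\langle z,u\rangle^lw\big]_{\kappa,2\beta}\le l!\,\varrho^{-l}e^{l/2}\sqrt{(n-l)!}\,\|w\|\le2^{-20l}\sqrt{n!}\,\|w\|.$$
Hence $[g_ah_b]_{\kappa,2\beta}\le2e^{-\alpha n/4}+2^{-n}$. Summing over $a,b$ proves (3), with $C_0=\sum_{n\ge0}(n+1)(2e^{-\alpha n/4}+2^{-n})$.

Now multiply representations of two functions $F,F'$ and apply (3) to each product $w_sw'_{s'}$. Cauchy–Schwarz gives
$$\frac{|u+u'+u''|^2}{2\kappa'+\kappa\theta}\le\frac{|u|^2}{\kappa'}+\frac{|u'|^2}{\kappa'}+\frac{|u''|^2}{\kappa\theta},$$
and therefore
$$[FF']_{2\kappa'+\kappa\theta,\;2\beta\theta}\le C_0[F]_{\kappa',\theta}[F']_{\kappa',\theta}.$$
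Choose $j$ with $\beta^j\le1/100$, set $T=2^j$, and multiply the factors along a binary tree. The final second parameter is $(2\beta)^jt\le Tt/100$. The first is a constant times $t$, and we round that constant up to a multiple of $T$. $\square$

### 3.3 Raising the exponent

Write $A^{+a}=\{x+v:x\in A,\ |v|\le a\}$. Fix the universal constants $R=200\Lambda/T\in\mathbb N$ and $E_0=20\ln(4C_0)$. The next lemma spends some tolerance and a constant factor in copies to quadruple the error exponent.

**Lemma 4.** *If $\eta t\ge E_0$ and $\Gamma_t(A^{+4R\sqrt\eta},B^{+4R\sqrt\eta})\le e^{-\eta t}$, then*
$$\Gamma_{4\Lambda t}(A,B)\le e^{-4\eta\cdot4\Lambda t}.$$

**Proof.** Put $E=\eta t$, $\theta=Tt/100$ and $\Delta=4\sqrt\eta$. Abbreviate $\Gamma(K,a)=\Gamma_K(A^{+a},B^{+a})$. We claim that, whenever $K'=K-\theta\ge2\Lambda t$ and $0\le a\le R\Delta$,
$$\Gamma(K,a)\le\tfrac12e^{-ET/5}\big(\Gamma(K',a+\Delta)+e^{-16\Lambda E}\big).\tag{4}$$

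Lemma 1 gives a level-$t$ test $\Pi_1$, with complement $\Pi_0=1-\Pi_1$, such that $\|\Pi_0|x\rangle_t\|$ and $\|\Pi_1|y\rangle_t\|$ are at most $e^{-E/2}$ for all $x\in A^{+a}$ and $y\in B^{+a}$. Expand
$$\langle x|y\rangle_K=\sum_{b\in\{0,1\}^T}M_b(x,y),\qquad M_b(x,y)=\langle x|y\rangle_{K-Tt}\prod_{i=1}^T\langle x|\Pi_{b_i}|y\rangle_t .$$

Suppose $b$ has at least $T/2$ ones, and fix $y\in B^{+a}$. Applying (1) to the vectors $\Pi_{b_i}|y\rangle_t$ gives
$$M_b(x,y)=\langle x|y\rangle_K\prod_ig^{(i)}(x-y),\qquad\prod_i\|g^{(i)}\|_t\le e^{-ET/4}.$$
By Lemma 3,
$$\prod_ig^{(i)}(z)=\sum_se^{\langle z,u_s\rangle}w_s(z),\qquad\sum_se^{|u_s|^2/(2\Lambda t)}\|w_s\|_\theta\le C_0^Te^{-ET/4}.$$
Here $u_s$ and $w_s$ depend on $y$ but not on $x$. Set $v_s=u_s/K'$. The overlap formula gives
$$\langle x|y\rangle_{K'}\,e^{\langle x-y,u_s\rangle}=e^{K'|v_s|^2/2-iK'\operatorname{Im}\langle y,v_s\rangle}\,\langle x|y+v_s\rangle_{K'}.$$
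Use (1) at level $\theta$ for the remaining factor $\langle x|y\rangle_\theta\,w_s(x-y)$. We obtain vectors $\xi_s$, independent of $x$, with
$$M_b(x,y)=\sum_s\langle x|y+v_s\rangle_{K'}\;{}_\theta\langle x|\xi_s\rangle,\qquad\|\xi_s\|=e^{K'|v_s|^2/2}\|w_s\|_\theta .$$
Since $K'\ge2\Lambda t$, we have $|u_s|^2/(2\Lambda t)\ge K'|v_s|^2$. Therefore
$$\sum_se^{K'|v_s|^2/2}\|\xi_s\|\le C_0^Te^{-ET/4}.\tag{5}$$

Split the expansion of $M_b$ according to the size of $v_s$.

- *Terms with $|v_s|\le\Delta$.* Take any factorization $\langle x|y'\rangle_{K'}=\langle\chi_x|\zeta_{y'}\rangle$ on the $(a+\Delta)$-neighborhoods. These terms sum to the inner product of $\chi_x\otimes|x\rangle_\theta$ with $\sum_s\zeta_{y+v_s}\otimes\xi_s$. By (5), their factorization norm is at most $C_0^Te^{-ET/4}\,\Gamma(K',a+\Delta)$.
- *Terms with $|v_s|>\Delta$.* Use the coherent states themselves as the factorization. Here $K'|v_s|^2/2\ge16\Lambda E$, so (5) bounds the norm by $C_0^Te^{-ET/4}e^{-16\Lambda E}$.

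If $b$ has more than $T/2$ zeros, conjugate $M_b$ and exchange the roles of $x$ and $y$. The same bounds follow. Summing over $b$ proves (4), because $E\ge E_0$ implies $(2C_0)^Te^{-ET/4}\le\frac12e^{-ET/5}$.

Now apply (4) $R$ times, starting from $(K,a)=(4\Lambda t,0)$. This is allowed because $R\theta=2\Lambda t$. The prefactor in (4) is at most $1/3$, so
$$\Gamma(4\Lambda t,0)\le\tfrac12e^{-40\Lambda E}+\tfrac12e^{-16\Lambda E}\le e^{-16\Lambda E}.\qquad\square$$

**Proof of Theorem 3.** Let $x$ be within $\varepsilon/2$ of a vector in $\widetilde Y$. Then $|x|\ge1/2$, and $x/|x|$ is within $\varepsilon$ of that vector. The marginal of $x/|x|$ lies in $\mathcal S_r$, so the given test accepts it with probability at least $2/3$. The analogous statement holds for $\widetilde Z$.

Measuring the particle number of $|x\rangle_t$ yields a Poisson number of copies of $x/|x|$, with mean at least $t/4$. Majority voting and Lemma 1 therefore give, for some $t_0=O(N)$,
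$$\Gamma_{t_0}(\widetilde Y^{+\varepsilon/2},\widetilde Z^{+\varepsilon/2})\le e^{-E_0}.$$

Define
$$\eta_j=4^jE_0/t_0,\qquad t_j=(4\Lambda)^jt_0,\qquad a_j=\varepsilon/2-4R(\sqrt{\eta_j}-\sqrt{\eta_0}).$$
Let $J\ge0$ be least with $4R\sqrt{\eta_J}\ge\varepsilon/4$. Then $a_J\ge0$ and $a_j-a_{j+1}=4R\sqrt{\eta_j}$. By Lemma 4 and induction,
$$\Gamma_{t_j}(\widetilde Y^{+a_j},\widetilde Z^{+a_j})\le e^{-\eta_jt_j}\qquad(0\le j\le J).$$
Either $J=0$ or $\eta_J<1$. In both cases $4^J=O(N)$, so $2t_J\le(2N)^C$ for a universal $C$.

For $k\ge2t_J$, submultiplicativity gives
$$\Gamma_{k/2}(\widetilde Y,\widetilde Z)\le e^{-\eta_Jk/4}\le e^{-c\varepsilon^2k},\qquad c=(32R)^{-2}.$$
Lemma 1 supplies a level-$k/2$ test with this error. The sets $\widetilde Y,\widetilde Z$ are invariant under phases, so the test also works on phase-averaged coherent states. Such a state is a $\mathrm{Poisson}(k/2)$ number of copies. It can be prepared from $k$ copies, except with probability at most $e^{-k/6}$.

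This proves the claim for purifications. Fact 1 gives it for $Y$ and $Z$. $\square$

## 4 Interactive proofs with few trusted copies

The verifier performs two checks. A *comparison* uses the trusted copies to keep the prover's systems close to $\rho$. A *filter* then decides the problem on the prover's systems alone. The exponent in Theorem 3 lets the filter withstand arbitrary behavior on an $\Omega(\varepsilon^2)$ fraction of the sites.

### 4.1 The filter and the comparison

Let $\mathcal U_\rho$ be the group of unitaries on $\mathbb C^d$ that fix $\operatorname{supp}\rho$ pointwise. It acts on $H^{\otimes j}$ by $(U\otimes1)^{\otimes j}$.

**Lemma 5 (Filter).** *Under the hypothesis of Theorem 1, there are $s=\Theta(\varepsilon)$, $k=\mathrm{poly}(N,r,1/\varepsilon)$ and a projector $\mathsf T$ on $H^{\otimes2k}$ with the following properties.*

1. *For $\psi\in\widetilde Y$, the test $\mathsf T$ accepts $\psi^{\otimes2k}$ with probability at least $0.99$.*
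2. *For each $\rho\in Z$, there is a projector $\mathsf G$ commuting with $\mathcal U_\rho$ such that $\|\mathsf T(1-\mathsf G)\|\le0.01$, and $\|\mathsf G\phi^{\otimes2k}\|\le0.1$ for every unit $\phi$ with $D_B(\phi_A,\rho)\le s$.*

**Proof.** Put $\nu=c\varepsilon^2/10$ and $s=\sqrt{\nu/1000}$, and define $\tau>0$ by $\tau^2=2e^{-c\varepsilon^2k}$. Choose $k=\lceil(2N)^C\rceil+O(r^2\varepsilon^{-2}\log(2/\varepsilon))$ so large that
$$4(3/s)^{2r^2}\sqrt\tau\le10^{-4},\qquad3^{\nu k}\sqrt\tau\le10^{-4}.\tag{6}$$
Let $\Pi$ be the $k$-copy test for $\widetilde Y,\widetilde Z$ from Theorem 3. For a uniformly random $k$-subset $S$ of the $2k$ sites, let $\Pi_S$ be this test applied to $S$. Define $X=\mathbf E_S(1-\Pi_S)$, and let $\mathsf T$ be the spectral projector of $X$ onto $[0,\tau]$. Property 1 follows from Markov's inequality.

Let $\psi\in\widetilde Z$. Splitting $\psi^{\otimes k}$ into $(1-\Pi)\psi^{\otimes k}+\Pi\psi^{\otimes k}$ shows that $|\psi\rangle\langle\psi|^{\otimes k}\le2(1-\Pi)+2\tau^2$. So the operator $P_\psi=\mathbf E_S|\psi\rangle\langle\psi|^{\otimes S}$ satisfies
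$$P_\psi\le2X+2\tau^2,\qquad\|\mathsf TP_\psi\mathsf T\|\le4\tau.$$
On the subspace where exactly $j\le k/2$ sites are orthogonal to $\psi$, the operator $P_\psi$ is the scalar $\prod_{i=0}^{j-1}\frac{k-i}{2k-i}\ge3^{-j}$. Let $Q_\psi$ project onto the sum of these subspaces over $j\le\nu k$. Then $Q_\psi\le3^{\nu k}P_\psi$.

Fix $\rho\in Z$. Its purifications lie in the unit sphere of $\operatorname{supp}\rho\otimes\mathbb C^r$, so they contain an $s$-net $\mathcal N$ of size at most $(3/s)^{2r^2}$. Let $\mathsf G$ be the spectral projector of $\sum_{\psi\in\mathcal N}P_\psi$ onto $[0,\sqrt\tau]$. It commutes with $\mathcal U_\rho$. By (6), for every $\psi\in\mathcal N$,
$$\|\mathsf T(1-\mathsf G)\|^2\le4|\mathcal N|\sqrt\tau\le10^{-4},\qquad\|\mathsf GQ_\psi\|^2\le3^{\nu k}\sqrt\tau\le10^{-4}.$$

If $D_B(\phi_A,\rho)\le s$, Uhlmann's theorem gives $\psi\in\mathcal N$ with $|\phi-\psi|\le2s$. In $\phi^{\otimes2k}$, the expected number of sites orthogonal to $\psi$ is at most $8s^2k$. Markov's inequality gives $\|(1-Q_\psi)\phi^{\otimes2k}\|^2\le0.008$. Hence $\|\mathsf G\phi^{\otimes2k}\|\le0.01+\sqrt{0.008}<0.1$. $\square$

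**Lemma 6 (Comparison).** *For $0<s<1$, there are $k_1=\mathrm{poly}(r/s)$, $m=O(r/s^2)$ and a test $\mathsf C$ on $(\mathbb C^d)^{\otimes(k_1+m)}$ that commutes with every $U^{\otimes(k_1+m)}$ and has the following property. For $\sigma,\rho\in\mathcal S_r$, it accepts $\sigma^{\otimes k_1}\otimes\rho^{\otimes m}$ with probability at least $0.99$ if $\sigma=\rho$, and at most $0.01$ if $D_B(\sigma,\rho)>s$.*

**Proof.** First work in dimension $D=\min(d,2r)$. Let $m$ be the number of copies in Fact 2 for distance $s/2$. Tomography on $\mathrm{poly}(r/s)$ copies of $\sigma$ gives, with probability at least $0.999$, an estimate with $D_B(\hat\sigma,\sigma)\le\min\{s/2,1/(1000m)\}$. Certify $\rho$ against $\hat\sigma$.

If $\sigma=\rho$, then $\rho^{\otimes m}$ is within trace distance $0.001$ of $\hat\sigma^{\otimes m}$. If $D_B(\sigma,\rho)>s$, then $D_B(\hat\sigma,\rho)>s/2$. So both guarantees hold, and they survive averaging the test over $U(D)$.

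By Schur–Weyl duality, the averaged test is $\bigoplus_\lambda1\otimes C_\lambda$, where $\lambda$ has at most $D$ rows and $0\le C_\lambda\le1$. Define $\mathsf C$ in dimension $d$ by the same formula, with $C_\lambda=0$ for all other $\lambda$. The two tests are the same linear combination of permutation operators. Hence $\mathsf C$ restricts to the averaged test on the tensor power of any $D$-dimensional subspace. Any two states in $\mathcal S_r$ are supported on a common such subspace. $\square$

### 4.2 Interactive proofs for testing

**Proof of Theorem 1.** The prover first determines the answer from $O(N\log(1/\delta))$ copies and announces it. The hypothesis is symmetric in $Y$ and $Z$, so it suffices to verify the claim $\rho\in Y$. Take $s,k,k_1,m$ from Lemmas 5 and 6, and set $L=800r^2(2k+k_1)$.

> **Algorithm 1: Verifying that $\rho\in Y$**
>
> 1. $P$ applies Fact 1 to $L$ copies of $\rho$ and sends the resulting $L$ sites.
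> 2. $V$ checks that they lie in $\mathrm{Sym}^L$.
> 3. $V$ applies $\mathsf T$ to the first $2k$ sites.
> 4. $V$ applies $\mathsf C$ to the $\mathbb C^d$ factors of the next $k_1$ sites and to $m$ trusted copies.
> 5. $V$ accepts the claim if all three checks pass.

**Completeness.** For $\rho\in Y$, the message is a mixture of states $\psi^{\otimes L}$ with $\psi_A=\rho$. Step 2 always passes. Steps 3 and 4 both pass with probability at least $0.98$.

**Soundness.** Let $\rho\in Z$ and take $\mathsf G$ from Lemma 5. Let $\mathsf C_\rho$ be the test on $k_1$ sites obtained by inserting $\rho^{\otimes m}$ into $\mathsf C$. By Step 2 and convexity, we may assume that the message is a unit vector $\Psi\in\mathrm{Sym}^L$. The square root of its acceptance probability is
$$\|(\mathsf T\otimes\mathsf C_\rho^{1/2}\otimes1)\Psi\|\le0.01+\|O\|^{1/2},\qquad O=\Pi_{\rm sym}(\mathsf G\otimes\mathsf C_\rho\otimes1)\Pi_{\rm sym}.\tag{7}$$

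The operator $O$ commutes with $\mathcal U_\rho$, which lets us reduce the dimension. Fix a subspace $W\supseteq\operatorname{supp}\rho$ of dimension $\min(d,2r)$, and let $\mathcal K=\mathrm{Sym}^L(W\otimes\mathbb C^r)$. On $\mathrm{Sym}^L$, the projector onto $\mathcal K$ is the average of the actions of $1_W\oplus e^{i\vartheta}1_{W^\perp}\in\mathcal U_\rho$. It therefore commutes with $O$.

Every $\phi_A$ has rank at most $r$, so every $\phi^{\otimes L}$ lies in a $\mathcal U_\rho$-translate of $\mathcal K$. These translates thus span $\mathrm{Sym}^L$. The top eigenspace of $O$ is $\mathcal U_\rho$-invariant, so it cannot be orthogonal to $\mathcal K$. Projecting onto $\mathcal K$ gives a top eigenvector that lies in $\mathcal K$.

Apply Fact 3 to this eigenvector, whose local dimension is at most $2r^2$:
$$\|O\|\le\max_{|\phi|=1}\ \|\mathsf G\phi^{\otimes2k}\|^2\,\langle\phi^{\otimes k_1}|\mathsf C_\rho|\phi^{\otimes k_1}\rangle+\frac{8r^2(2k+k_1)}L.$$
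If $D_B(\phi_A,\rho)\le s$, the first factor is at most $0.01$ by Lemma 5. Otherwise the second factor is at most $0.01$ by Lemma 6. Hence $\|O\|\le0.02$, and (7) bounds the acceptance probability by $0.03$.

**Error reduction.** Run $O(\log(1/\delta))$ repetitions in parallel with fresh trusted copies. The verifier outputs the claim if a majority accept, and aborts otherwise. Once the trusted copies are inserted, each repetition is a fixed test on its own part of the message, of norm at most $0.03$ when $\rho\in Z$. In the product eigenbasis of these tests the outcomes are independent. The Chernoff bound therefore applies even to messages entangled across repetitions.

**Complexity analysis.** Each repetition uses $m=O(r/\varepsilon^2)$ trusted copies and $L=\mathrm{poly}(N,r,1/\varepsilon)$ copies of the prover's. $\square$

### 4.3 Interactive proofs for learning

**Proof of Theorem 2.** For $h\in\mathcal M$, the excess loss $e_h(\rho)=\ell(h,\rho)-\mathrm{opt}(\rho)$ is $2$-Lipschitz. Define
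$$Y_h=\{\rho\in\mathcal S_r:e_h(\rho)\le3\varepsilon\},\qquad Z_h=\{\rho\in\mathcal S_r:e_h(\rho)>12\varepsilon\}.$$
Use (a) to find some $h'$, and use (b) twice to estimate $\ell(h,\rho)-\ell(h',\rho)$. With probability at least $0.7$, the estimate lies in $[e_h-3\varepsilon,\,e_h+2\varepsilon]$. It is then at most $7\varepsilon$ within distance $\varepsilon$ of $Y_h$, and greater than $7\varepsilon$ within distance $\varepsilon$ of $Z_h$. So $Y_h,Z_h$ are $\varepsilon$-tolerantly testable with $3N$ copies.

The prover sends a hypothesis $h$ together with the proof that $\rho\in Y_h$ from Section 4.2, at error $\delta/2$. The verifier outputs $h$ if the proof passes, and aborts otherwise.

**Completeness.** The prover runs (a) $O(\log(1/\delta))$ times, estimates each candidate's loss by a median of runs of (b), and selects the best. With probability at least $1-\delta/2$, the result has $e_h(\rho)\le3\varepsilon$. The proof, built from fresh copies, then passes with probability at least $1-\delta/2$.

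**Soundness.** If $h$ is invalid, then $\rho\in Z_h$, and any accompanying proof passes with probability at most $\delta/2$.

**Complexity analysis.** Selecting $h$ costs the prover $O(N\log^2(1/\delta))$ copies. The remaining costs are those of Theorem 1. $\square$

## Appendix A: Memory-constrained verifiers

The verifier can use the prover as quantum storage, through the Clifford authentication scheme of [ABEM17]. We include the argument because part of our input comes from the prover.

**Observation 1.** *With additional rounds of quantum communication, Theorems 1 and 2 hold with the same copy counts for a verifier that never holds more than one copy of $\rho$ and $O(\log(1/\delta))$ further qubits. The communication is then polynomial in the circuit size of the verifier's measurement and in $\log(1/\delta)$.*

**Proof.** Use the original protocol at error $\delta/2$. After the classical part of the message, write the verifier's measurement as a circuit of two-qubit gates. Let $e=\lceil\log_2(2/\delta)\rceil$.

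To store a qubit, $V$ appends $e$ trap qubits in state $|0\rangle$, applies a fresh uniformly random Clifford, and sends the block to $P$. To apply a gate, $V$ recalls two blocks, decodes them, measures their traps, applies the gate, and stores both qubits again. Trusted copies, ancillas and the prover's message enter storage one qubit at a time. At the end, $V$ recalls all blocks one by one and aborts if any trap was ever nonzero. With an honest prover, the circuit is executed exactly.

The schedule is fixed, so a purified dishonest strategy is an isometry from all stored blocks to all returned blocks, the message and a private register. Expand it over Pauli strings on the blocks as $\sum_\sigma\sigma\otimes|\varphi_\sigma\rangle$, where $\sum_\sigma\|\varphi_\sigma\|^2=1$.

Averaging over the Cliffords removes the cross terms and turns each non-identity Pauli on a block into a uniformly random non-identity Pauli. Such a Pauli passes the traps with probability at most $2^{-e}$. The identity term runs the original verifier on a subnormalized message that is independent of the trusted copies. The soundness error therefore increases by at most $2^{-e}\le\delta/2$. $\square$
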